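# Piecemeal Graph Exploration by Halving Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile robot must map an unknown connected undirected graph $G=(V,E)$ in round trips from its start vertex $s$. Each trip may use at most $(2+\alpha)R$ steps, where $R$ is the largest distance from $s$, $\alpha>0$ is a known constant, and $\alpha R\ge 1$. Awerbuch, Betke, Rivest, and Singh proved that $O(E+V^{1+o(1)})$ steps suffice in total, and Duncan, Kobourov, and Kumar improved this to $O(E)$. We give a short, self-contained proof of the linear bound. The robot stores a list of short walks. On each trip it lengthens one walk by depth-first search, and then either halves it or discards it. The time bound follows by counting the walks.

A variant finds a treasure at unknown distance $\delta_T$ in a locally finite graph while staying within distance $\delta_T+o(\delta_T)$ of $s$. It takes $O(E+V\log V)$ steps, where $E$ and $V$ count the edges and vertices within that larger distance.

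## 1 Introduction

A robot that explores on battery power has to come home to recharge. In the *piecemeal learning* problem of Betke, Rivest, and Singh [5], the robot must traverse every edge of an unknown graph, and one charge lasts only slightly longer than a round trip to the farthest vertex. Neither standard search is suitable. Depth-first search may lead the robot to places from which it knows no short way home. Breadth-first search may make it cross the graph many times for little new information.

The main theorem of Awerbuch, Betke, Rivest, and Singh [2, Theorem 2] says that piecemeal learning takes $O(E+V^{1+o(1)})$ steps. We prove it in the stronger form $O(E)$. That bound is due to Duncan, Kobourov, and Kumar [9]; our contribution is a simpler algorithm and proof.

The robot covers the unfinished vertices by walks of length at most $2k$, where $k$ is proportional to its spare fuel. On each trip it follows one walk and inserts detours along unexplored edges. If the walk reaches length $4k$, the robot has found at least $k$ new edges, and it stores the two halves. Otherwise every vertex of the walk is finished, and the walk is discarded. At most $1+2E/k$ walks are ever stored, and each trip uses up one.

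The same procedure also gives the *treasure hunting* theorem of [2, Theorem 3]. No proof in this paper relies on an outside result.

### Previous work

Betke, Rivest, and Singh [5] give linear-time algorithms for grids with rectangular obstacles. For general graphs, Awerbuch et al. [2] divide a breadth-first search recursively into strips, merge components within each strip, and optimize a recurrence. Awerbuch and Kobourov [3] lower the bound to $O(E+V\log^2V)$. Devismes, Dieudonné, and Labourel [8] show that $E+O(V)$ steps do not always suffice. Bouchard, Dieudonné, Labourel, and Pelc [6] find a treasure in time nearly linear in the size of the ball of radius exactly $\delta_T$, a guarantee that we do not attempt.

The closest work, and the simplest earlier proof we know, is the closest-first algorithm of Duncan, Kobourov, and Kumar [9]. (We summarize its details from memory.) It is designed for a robot on a tether, and it covers the unfinished vertices by disjoint trees. In each round it prunes the nearest tree using two depth thresholds, runs depth-bounded searches from the part that remains, builds spanning trees of the new territory, and merges trees that meet. The analysis shows that these operations leave trees shallow enough to search and large enough to pay for the journey to them. A separate reduction turns the tethered algorithm into a piecemeal one.

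We take two ideas from [9]: covering the unfinished vertices by connected pieces, and serving the nearest piece first. We differ in limiting each search by the *number of edges it finds* instead of its depth, and in using walks that may overlap freely. As a result there is no pruning, merging, spanning tree computation, or reduction from another model.

The remaining ingredients are also familiar. Splicing closed detours into a walk goes back to Hierholzer [11]. Frederickson, Hecht, and Kim [10] cut tours into segments for routing, and Das, Dereniowski, and Uznański [7] do so for piecemeal exploration of trees. Avis and Devroye [1] analyze tree search with a budget on the number of new nodes. Halving a full container is the insertion rule for B-trees [4].

## 2 Model and statement of main results

We use the model of [2]. The graph $G=(V,E)$ is connected and undirected, and the robot starts at $s$. The robot recognizes vertices it has visited. It can tell apart the edges at its current vertex, and it knows which of them it has traversed, or *explored*. It learns where an edge leads only by traversing it. Time is the number of traversals, and computation is free. In bounds, $V$ and $E$ stand for $|V|$ and $|E|$. Logarithms are to base 2.

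### 2.1 Piecemeal Learning

Let $G$ be finite, and let its *radius* $R$ be the largest distance from $s$. The robot must explore all edges in a sequence of *phases*. Each phase is a walk from $s$ to $s$ of length at most $(2+\alpha)R$.

**Theorem 1** *Let $\alpha>0$ be known to the robot, and suppose $\alpha R\ge1$. Then $G$ can be learned piecemeal, deterministically, in time $O(E+E/\alpha)$. For constant $\alpha$ the time is $O(E)$.*

Section 3 proves this for a robot that is given $R$, as the strip algorithms of [2] are. The Appendix shows that $R$ need not be given.

The condition $\alpha R\ge1$ allows phases of length $2R+1$, without which an odd cycle cannot be learned. It is implicit in [2] and explicit in [8]. When it fails, our method still works on every graph that can be learned at all (see the end of Section 3).

### 2.2 Treasure Hunting

Now $G$ may be infinite, but all degrees are finite. The robot looks for a treasure at a vertex whose distance $\delta_T\ge1$ from $s$ is unknown. There is no fuel limit, but the robot should not stray much beyond distance $\delta_T$.

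**Theorem 2** *The robot can find the treasure while staying within distance*
$$\Delta=\delta_T+4\left\lceil \frac{\delta_T}{\log(\delta_T+1)}\right\rceil=\delta_T+o(\delta_T)$$
*of $s$. It takes time $O(E+V\log V)$, where $E$ and $V$ refer to the subgraph induced by the vertices within distance $\Delta$ of $s$.*

The proof is in Section 4.

## 3 An exploration algorithm: SPLIT-EXPLORE

A *frontier vertex* is a visited vertex with an unexplored edge. Since $G$ is connected, exploration is complete when no frontier vertex remains. A path is *known* if all its edges are explored. To *relocate* is to move along a shortest known path.

While unexplored edges remain, let $\delta$ be the least distance in $G$ from $s$ to an endpoint of an unexplored edge. Then $\delta\le R$, and $\delta$ never decreases.

**Lemma 1** *Every shortest path from $s$ to a vertex at distance at most $\delta$ is known. Hence the shortest known path from $s$ to a frontier vertex has length exactly $\delta$.*

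**Proof:** Each edge of such a shortest path has an endpoint at distance less than $\delta$, so it is explored. In particular, an endpoint attaining $\delta$ is a frontier vertex with a known path of length $\delta$. No frontier vertex is closer, by the definition of $\delta$. □

The algorithm has an integer parameter $k\ge1$ and keeps a list of walks, called the *pool*. Walks may repeat vertices and edges, and may overlap one another. We write $|W|$ for the number of steps in a walk $W$.

```
SPLIT-EXPLORE(s, k)
1  put the walk of length 0 at s into the pool
2  while there is a frontier vertex do
3      let v be a frontier vertex nearest to s along known paths
4      remove from the pool a walk W that contains v
5      relocate to the first vertex of W
6      SWEEP(W, k)
7      relocate to s
8      if |W| = 4k then
9          split W into two walks of length 2k and put both into the pool
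```

```
SWEEP(W, k)
1  loop
2      if |W| < 4k and the current vertex has an unexplored edge e then
3          insert the detour "out along e, back along e" into W
               as the next two steps
4      if no steps of W remain then return
5      take the next step of W
```

Each iteration of the while loop is one phase. SWEEP lengthens $W$ as the robot follows it, without changing its endpoints, and the robot's route during the sweep is exactly the final $W$. Each insertion adds two steps and explores one new edge. Walks in the pool consist of explored edges and have even length at most $2k$, so $|W|$ never exceeds $4k$.

**Theorem 3** SPLIT-EXPLORE *explores a finite graph in at most $1+2E/k$ phases, each of length at most $2R+6k$.*

**Proof:** *Coverage.* We claim that between phases every frontier vertex lies on a walk in the pool, so that line 4 can always be carried out. This holds initially. After a sweep, $W$ contains all its original vertices and all newly visited ones. If $W$ is split, its halves cover these vertices. If it is not split, then $|W|<4k$ throughout the sweep, and no vertex $u$ of $W$ is still a frontier vertex. Otherwise, at its last visit to $u$, the sweep would have inserted a detour and so visited $u$ again. The other walks in the pool are unchanged, so the claim is preserved.

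*Length of a phase.* Take $\delta$ at the start of the phase. An occurrence of $v$ divides the original $W$ into parts of lengths $a$ and $b$, with $a+b\le2k$. By Lemma 1, there are known routes through $v$ from $s$ to the two ends of $W$, of lengths $\delta+a$ and $\delta+b$. The phase therefore has length at most
$$(\delta+a)+4k+(\delta+b)\le2\delta+6k\le2R+6k.$$

*Number of phases.* A phase that splits its walk has lengthened it by at least $2k$, and so has explored at least $k$ new edges. There are thus at most $E/k$ splits, and at most $1+2E/k$ walks ever enter the pool. Every phase removes one of them. □

It remains to choose $k$.

**Proof of Theorem 1, with $R$ given:** We may assume $\alpha\le1$, since a larger $\alpha$ can be replaced by 1.

If $\alpha R\ge6$, take $k=\lfloor\alpha R/6\rfloor\ge\alpha R/12$. By Theorem 3, each phase has length at most $(2+\alpha)R\le3R$. Since $R\le E$, the total time is at most
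$$3R\left(1+\frac{24E}{\alpha R}\right)\le\frac{75E}{\alpha}.$$

If $\alpha R<6$, use *single-edge phases*: relocate to a nearest frontier vertex, cross an unexplored edge, and relocate to $s$. The return takes at most $R$ steps, by retracing if $\delta<R$ and by Lemma 1 if $\delta=R$. So there are $E$ phases, each of length at most $2R+1\le(2+\alpha)R$, and the total time is at most $13E/\alpha$. □

A single-edge phase has length $2R+1$ only if both ends of its new edge are at distance $R$. No shorter phase can contain such an edge. Hence, even when $\alpha R<1$, single-edge phases learn $G$ within the same time bound whenever any algorithm can learn it.

## 4 Searching for a treasure at unknown distance

When no radius is given, we let $k$ grow with $\delta$, which the robot can compute by Lemma 1. Growing search scales are also used in [2, 9]. Phases now differ in length, so we charge each one to the phase that created its walk.

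**Lemma 2** *Suppose that at the start of each phase $k$ is set to a nondecreasing integer function of $\delta$, with $1\le k\le\delta+1$. Then the pool still covers the frontier vertices, and each phase has length at most $2\delta+6k$. If a phase with values $\delta,k$ splits its walk, the later phases that remove the two halves have total length at most $80(\delta+1)$.*

**Proof:** Since $k$ never decreases, walks in the pool still have even length at most $2k$. The coverage and length arguments of Theorem 3 therefore apply unchanged.

The split walk contains $v$ and has length $4k$, so it lies within distance $\delta+4k$ of $s$. A phase with values $\delta',k'$ that removes one half has its chosen frontier vertex on that half. Hence $\delta'+1\le\delta+4k+1\le5(\delta+1)$, and that phase has length at most
$$2\delta'+6k'\le8(\delta'+1)\le40(\delta+1).\qquad\square$$

The procedure SPLIT-SEARCH stops when it reaches the treasure. Otherwise it is SPLIT-EXPLORE with two changes.

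1. Each phase uses $k=\lceil(\delta+1)/\log(\delta+2)\rceil$. This satisfies the hypothesis of Lemma 2, since $x/\log(x+1)$ is increasing and lies between $1$ and $x$ for $x\ge1$.
2. When line 2 of SWEEP finds an edge $e$, the robot crosses $e$ before deciding whether to insert it. If the far end is a new vertex, the detour is inserted and the crossing counts as its first step. If not, the robot steps straight back, leaves $W$ unchanged, and repeats line 2. We call these two steps a *probe*.

Probes discover no vertices. Also, while $|W|<4k$, the sweep cannot finish with a vertex that still has an unexplored edge. So the coverage argument still holds, and Lemma 2 remains valid when probes are left out of the lengths. A phase that splits its walk now discovers at least $k$ new *vertices*.

**Proof of Theorem 2:** Until the treasure is found, Lemma 1 gives $\delta+1\le\delta_T$. In each phase the relocations stay within distance $\delta+2k$ of $s$, the walk $W$ stays within $\delta+4k$, and a probe goes at most one step farther. So the robot stays within distance $\delta+1+4k\le\Delta$.

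It follows that the values of $k$ over all splitting phases sum to at most $V$. In particular, there are finitely many phases. A frontier vertex exists as long as the treasure is unvisited, so the treasure is found.

Each edge is probed at most once, so probes take at most $2E$ steps. Apart from probes, the first phase takes at most 6 steps. Every other phase removes a half made by a splitting phase. Since $\delta+2\le\delta_T+1\le V$, Lemma 2 charges each splitting phase at most
$$80(\delta+1)\le80k\log(\delta+2)\le80k\log V.$$
The total time is therefore at most $2E+6+80V\log V$. □

## 5 Open problems

The factor $1/\alpha$ in Theorem 1 is necessary. Take a path of length $R-1$ from $s$ and attach $m\ge R$ leaves to its far end. A phase that reaches a leaf takes at least $2R$ steps and reaches at most $1+\alpha R/2\le3\alpha R/2$ leaves, so the total time is $\Omega(E/\alpha)$. We have not optimized the constant in the upper bound. What is its best value?

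The algorithms of [2] are presented as *efficiently interruptible*, meaning that the robot always knows a path home of length at most $R$. Neither main theorem of [2] asserts this property, and our robot may lack it during a sweep. Is there an equally simple algorithm that has it and runs in nearly linear time?

## Appendix

**Proof of Theorem 1, with $R$ unknown:** Again assume $\alpha\le1$. While $\alpha\delta<6$, use single-edge phases, which need no knowledge of $R$. As in Section 3, each has length at most $2R+1$. Each also has length at most $2\delta+2=O(1/\alpha)$, so together they take $O(E/\alpha)$ steps.

Once $\alpha\delta\ge6$, start the pool with one walk of length 0 at each frontier vertex. These vertices are within distance $6/\alpha+1$ of $s$. Now run the while loop of SPLIT-EXPLORE, setting $k=\lfloor\alpha\delta/6\rfloor\ge\alpha\delta/12$ in each phase. By Lemma 2, every phase has length at most $(2+\alpha)\delta\le(2+\alpha)R$.

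At most $V\le E+1$ phases remove one of the initial walks, and each takes $O(1/\alpha)$ steps. For the other phases, Lemma 2 charges each splitting phase $80(\delta+1)=O(k/\alpha)$. A splitting phase explores at least $k$ new edges, so these charges sum to $O(E/\alpha)$. □
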